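# Exact Worst-Case Efficiency of Propensity Score Weighting with Covariate-Free Pseudo-observations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pseudo-observations deal with right censoring once, on the pooled sample and without reference to covariates, so that complete-data methods such as propensity score weighting can be applied afterward. We determine how much efficiency this separation can cost. We study contrasts of survival probabilities or restricted means at a time $t$, under bounded balancing weights and completely independent, continuously distributed censoring. We allow every symmetric rule that computes $K$ numbers per unit from the pooled outcomes, and every regular asymptotically linear estimator that is linear in those numbers to first order. If failures can occur throughout $(0,t)$ and the covariates never rule out a failure time, the largest efficiency that such a rule can guarantee, relative to the semiparametric bound, is exactly
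$$G(t)^{1/(K-1)},$$
where $G(t)\in(0,1)$ is the probability that the censoring time is at least $t$. For $K=1$ the guarantee is zero, and it is also zero for Kaplan–Meier jackknife pseudo-observations at any finite number of time points. Nevertheless, no single pseudo-observation improves uniformly on the jackknife. For $K\ge2$ the bound is attained by censoring weights evaluated on a grid along which $G$ decreases geometrically.

## 1. Introduction

Comparative studies with survival outcomes must adjust for both confounding and censoring. Pseudo-observations (Andersen, Klein and Rosthøj, 2003) separate the two tasks. Each censored outcome is first replaced by a number computed from the pooled outcomes, and that number is then analyzed as an ordinary response. The asymptotic theory for the jackknife construction was developed by Graw, Gerds and Schumacher (2009), Jacobsen and Martinussen (2016), and Overgaard, Parner and Pedersen (2017). Zeng, Li, Hu and Li (2023) combined this "once for all" approach with balancing weights for multiple treatments. They derived the asymptotic variance and studied which weights minimize it.

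That work optimizes the weights and holds the pseudo-observations fixed, which leaves three questions. First, could a different pseudo-observation do uniformly better than the jackknife? Second, how far from the semiparametric efficiency bound can the best combination of weights and pseudo-observations be? Third, if one number per unit is too few, how many are needed, and which ones?

Earlier efficiency results concern specified constructions. Fan and Gijbels (1994) studied a one-parameter family of censoring unbiased transformations. The closest work is Overgaard (2025), who compared the jackknife with two forms of censoring weighting, found no uniform winner, and noted a common lower bound for the three variances. Robins and Rotnitzky (1992) characterized all influence functions under censoring, and Tsiatis (2006, Chapter 12) optimized over a given finite-dimensional class of augmentation terms. Doubly robust transformations (Rubin and van der Laan, 2007; Sandqvist, 2024) reproduce the efficient influence function, but they use a covariate-specific outcome model and so give up the separation. We know of no earlier bound, beyond the semiparametric one, that covers every covariate-free construction.

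We answer the three questions under completely independent censoring, for regular asymptotically linear estimators that use the pseudo-observations linearly to first order. The construction need not be smooth or have a limit, and the estimator may be chosen with knowledge of the true distribution. An argument that exchanges outcomes between units shows that $K$ pseudo-observations confine the censoring correction to an affine family of dimension at most $K-1$. This family cannot depend on how the covariates are related to survival. When the failure time has full support, we construct a prognostic covariate that defeats any such family, and we give a matching estimator. Section 2 sets out the problem, Section 3 states the results, and Section 4 evaluates them numerically. Proofs are in the Appendix.

## 2. Weighting with covariate-free pseudo-observations

### 2.1 Outcomes, estimands and assumptions

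Let $W=(Z,X)$ collect a treatment $Z\in\{1,\dots,J\}$ and baseline covariates $X$, and let $e_j(X)=\Pr(Z=j\mid X)$. Follow-up is stopped at the time of interest $t$, so the survival time $T$ and the censoring time $C$ take values in $(0,t]$. We observe $N$ independent copies of $(W,O)$, where $O=(T\wedge C,\mathbf 1\{T\le C\})$. The response is $Y=y(T)$, with $y(s)=\mathbf 1\{s=t\}$ for the survival probability and $y(s)=s$ for the restricted mean.

For a tilting function $h\ge0$ with $0<E\,h(X)<\infty$ and treatments $j\ne j'$, define
$$
A=A(W)=\frac{h(X)}{E\,h(X)}\left\{\frac{\mathbf 1(Z=j)}{e_j(X)}-\frac{\mathbf 1(Z=j')}{e_{j'}(X)}\right\},\qquad \tau=E(AY).
$$
Under unconfoundedness, $\tau$ is the pairwise causal effect of Zeng et al. (2023). Inverse probability weighting takes $h=1$. Overlap weighting takes $h=(\sum_l e_l^{-1})^{-1}$ (Li and Li, 2019). Note that $E(A)=0$.

We assume the following throughout.

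- **(A1)** The propensity scores are positive and $A$ is bounded.
- **(A2)** $C$ is independent of $(W,T)$. The function $G(u)=\Pr(C\ge u)$ is continuous on $[0,t]$, and $g=G(t)\in(0,1)$.
- **(A3)** $0<\Pr(T=t)<1$, and the law of $(W,T)$ has the same null sets as the product of its margins.

Overlap weights are always bounded. Assumption (A3) says that covariates change the probabilities of failure times without excluding any. It holds in Weibull and log-normal regression models.

The statistical model leaves $G$ and the law of $T$ given $W$ unspecified. The law of $W$ may be known, unrestricted, or restricted by a propensity score model, provided $\tau$ is pathwise differentiable. "RAL" means regular and asymptotically linear in this model.

Fix the marginal laws of $T$ and $C$. Let $\mathcal P$ be the collection of all laws $P$ with these margins, each paired with a contrast $(h,j,j')$, that satisfy (A1)–(A3). The covariate space may vary. The pooled outcomes have the same distribution throughout $\mathcal P$.

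### 2.2 Pseudo-observation schemes

Let $\mathbb W_N$ and $\mathbb O_N$ be the empirical distributions of the $W_i$ and of the $O_i$. A **scheme of size $K$** is any sequence of measurable rules
$$\hat\theta_i=f_N(O_i;\mathbb O_N)\in\mathbb R^K .$$
An estimator is **based on the scheme at $P$** if
$$
\hat\tau=\frac1N\sum_{i=1}^N a_N(W_i)^{\top}\hat\theta_i+b_N+o_P(N^{-1/2}),\tag{2.1}
$$
where the function $a_N$ and the scalar $b_N$ may depend measurably on $(\mathbb W_N,\mathbb O_N)$, and arbitrarily on $P$.

Schemes of size one include the jackknife, the infinitesimal jackknife, and responses weighted by the pooled Kaplan–Meier estimate of $G$. Pseudo-observations at $K$ time points form a scheme of size $K$. The Hájek estimator of Zeng et al. (2023), with estimated propensity scores, has the form (2.1) with no remainder. Augmented estimators and solutions of estimating equations have this form whenever their usual first-order expansions hold. Some linearity requirement is necessary, because a single real number can encode $O_i$.

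### 2.3 The semiparametric benchmark

Write $S(u)=\Pr(T>u)$, and let $E_u$ and $\operatorname{Var}_u$ denote the mean and variance given $T>u$. Put
$$q(u,W)=E(Y\mid T>u,W),\qquad \bar q(u)=E_u(Y),\qquad d\lambda=d(1/G).$$
The measure $\lambda$ on $(0,t)$ has no atoms, and $1+\lambda(0,s)=1/G(s)$. Integrals are over $(0,t)$ unless indicated otherwise. The censoring martingale is $M(u)=\mathbf 1\{C\le u,C<T\}+\log G(u\wedge T\wedge C)$, and the censoring weight at time $u$ is
$$
R(u)=\frac{\mathbf 1\{C\ge T\wedge u\}}{G(T\wedge u)}=1-\int_0^u\frac{dM}{G}.\tag{2.2}
$$

The influence function of every RAL estimator has the form
$$
\psi=A\,R(t)Y+b(W)+\int H(u,W)\frac{dM(u)}{G(u)},\qquad E_u\{AY-H(u,W)\}=0\quad\lambda\text{-a.e.},\tag{2.3}
$$
where $AY+b(W)$ is an influence function for uncensored data (Robins and Rotnitzky, 1992; see Appendix A.1). Its variance is
$$
V=E\{AY+b(W)\}^2+\int E\big[\{AY-H(u,W)\}^2\mathbf 1(T>u)\big]\,d\lambda(u).\tag{2.4}
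$$
Let $D$ be the efficient influence function for uncensored data. Taking $AY+b=D$ and $H=Aq$ gives the semiparametric bound
$$
V_{\rm eff}=E(D^2)+\int v\,d\lambda,\qquad v(u)=E\big[A^2\{Y-q(u,W)\}^2\mathbf 1(T>u)\big].\tag{2.5}
$$
The **efficiency of a scheme at $P$** is the supremum of $V_{\rm eff}/V$ over RAL estimators based on it, or zero if there are none.

## 3. Theoretical properties

The function $H/A$ in (2.3) acts as the predicted response of a unit censored at time $u$. Efficiency requires the prediction $q(u,W)$. We first determine which predictions a scheme allows, and then optimize over schemes.

The first step rests on an invariance. Exchanging the outcomes of two units changes neither $\mathbb W_N$ nor $\mathbb O_N$, so it leaves $f_N$, $a_N$ and $b_N$ unchanged, however irregular they are. The leading term of (2.1) therefore responds to such exchanges through a bilinear form of rank at most $K$, and its influence function must do the same.

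**Theorem 1.** *Assume (A1)–(A3). For every scheme of size $K$ there are a function $r\in L^2(\lambda)$ and a linear space $\mathcal R\subset L^2(\lambda)$ of dimension at most $K-1$ with the following property. At every $P\in\mathcal P$, every RAL estimator based on the scheme has an influence function (2.3) in which*
$$
H(\cdot,W)=A(W)\,r+\rho_W+c\quad\text{almost surely},\tag{3.1}
$$
*where $\rho_W\in\mathcal R$ and $c\in L^2(\lambda)$ is nonrandom. The pair $(r,\mathcal R)$ does not depend on $P$, the contrast, or the estimator.*

For one pseudo-observation, Theorem 1 reduces all constructions to the choice of a single function $r$. Define
$$
L_P(r)=\int \operatorname{Var}_u\big[A\{q(u,W)-r(u)\}\big]\,S(u)\,d\lambda(u).
$$
A **jackknife scheme** consists of the pooled Kaplan–Meier jackknife pseudo-observations for finitely many responses of the form $\mathbf 1\{T\ge t_m\}$ or $T\wedge t_m$, with $0<t_m\le t$. We require these responses and the constant $1$ to be linearly independent.

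**Theorem 2.** *Assume (A1)–(A3), and consider RAL estimators at laws $P\in\mathcal P$.*

*(a) For every scheme of size one there is a function $r$, the same for all $P$, such that every estimator based on the scheme has $V\ge V_{\rm eff}+L_P(r)$.*

*(b) Every estimator based on a jackknife scheme, of any size, has $V\ge V_{\rm eff}+L_P(\bar q)$. Equality can be attained with the single jackknife pseudo-observation for $Y$.*

*(c) If a scheme of size one is more efficient than that pseudo-observation at some $P$, then it is strictly less efficient at every $P$ under which $T$ and $W$ are independent.*

Thus the construction used by Zeng et al. (2023) cannot be uniformly improved within its class, and additional jackknife time points do not help in this model. The next theorem bounds what any scheme can guarantee. It needs one more condition, which also makes distinct jackknife responses linearly independent.

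- **(A4)** $T$ has positive probability in every open subinterval of $(0,t)$.

We read $g^{1/(K-1)}$ as $0$ when $K=1$.

**Theorem 3.** *Let the margins of $T$ and $C$ satisfy (A2), (A4) and $0<\Pr(T=t)<1$. Fix a scheme of size $K$, a law for covariates and treatment $(X_0,Z)$ with positive propensity scores, and $\delta>0$. There is a finitely valued covariate $U$, with $(U,T)$ independent of $(X_0,Z)$, such that (A3) holds for $X=(X_0,U)$ and every RAL estimator based on the scheme satisfies*
$$
V_{\rm eff}/V\le g^{1/(K-1)}+\delta .
$$
*The same $U$ works for all pairs $j\ne j'$ and all tilting functions of the propensity scores that satisfy (A1). For a jackknife scheme of any size, the right side can be replaced by $\delta$.*

**Remark 1.** The covariate $U$ is purely prognostic, and treatment has no effect. All tilting functions therefore have the same estimand. The loss cannot be removed by overlap weighting, by randomizing treatment, or by knowing the outcome regression.

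**Remark 2.** Theorem 3 also holds if the scheme uses follow-up to a later time $t^*$, provided $G$ is continuous and positive on $[0,t^*]$ and survival to $t^*$ has positive probability. The proof of Theorem 1 uses only that $Y$ is bounded and nonconstant, so it applies with horizon $t^*$. One then restricts $r+\mathcal R$ to $(0,t)$ and discards the nonnegative contribution of $(t,t^*)$ to (2.4).

We now attain the bound. For $K\ge2$, fix a grid $0=u_0<u_1<\dots<u_{K-1}=t$. Let $\hat R_i(u)$ be the ratio in (2.2) with $G$ replaced by its pooled Kaplan–Meier estimate. The **grid scheme** is
$$
\hat\theta_i=\big(\hat R_i(t)Y_i,\ \hat R_i(u_1),\dots,\hat R_i(u_{K-1})\big)^\top .
$$
Given weights $\hat A_i$, an augmentation term $\hat b$, and estimates $\hat q_l$ of $q(u_l,\cdot)$ for $0\le l\le K-2$, define
$$
\hat\tau=\frac1N\sum_{i=1}^N\hat A_i\hat Y_i+\hat b,\qquad
\hat Y_i=\hat R_i(t)Y_i+\sum_{l=1}^{K-1}\hat q_{l-1}(W_i)\{\hat R_i(u_{l-1})-\hat R_i(u_l)\}.\tag{3.2}
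$$
This is a piecewise constant version of the augmentation of Robins and Rotnitzky (1992); see also Bang and Robins (2005). What is new is its optimality among all schemes. We use three conditions.

- **(B1)** The $\hat A_i$ are functions of $W_1,\dots,W_N$, and $N^{-1}\sum_i(\hat A_i-A_i)^2=o_P(1)$.
- **(B2)** The $\hat q_l$ are cross-fitted over a fixed number of folds, uniformly bounded, and consistent in $L^2$.
- **(B3)** The statistic $N^{-1}\sum_i\hat A_iY_i+\hat b$, which uses the uncensored responses, is asymptotically linear for $\tau$ with influence function $D$.

**Theorem 4.** *Under (A1)–(A3) and (B1)–(B3), estimator (3.2) is RAL, is based on the grid scheme, and satisfies*
$$
V_{\rm eff}/V\ \ge\ \min_{1\le l\le K-1}G(u_l)/G(u_{l-1}).
$$
*If (A4) also holds, then for every $K\ge1$,*
$$
\max_{\text{schemes of size }K}\ \ \inf_{P\in\mathcal P}\ \text{efficiency at }P\ =\ g^{1/(K-1)}.\tag{3.3}
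$$
*For $K\ge2$, the grid with $G(u_l)=g^{l/(K-1)}$ attains the maximum.*

**Remark 3.** Suppose $X$ takes finitely many values, the law of $W$ is unrestricted, and $h$ is a continuously differentiable function of the propensity scores. Then the Hájek weights from a saturated propensity model satisfy (B1) and (B3) with $\hat b=0$. Cross-fitted Kaplan–Meier estimates within the levels of $W$ satisfy (B2). For general covariates, (B3) is the usual requirement that the complete-data analysis be efficient.

## 4. Numerical illustration

Table 1 evaluates (3.3). For scale, the prostate cancer analysis of Zeng et al. (2023) reports effects at the 80th percentile of follow-up, with few deaths. This corresponds roughly to the last row.

**Table 1.** Largest efficiency that a scheme of size $K$ can guarantee.

| $G(t)$ | $K=1$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ | Smallest $K$ that guarantees 0.9 |
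|---|---|---|---|---|---|---|
| 0.8 | 0 | 0.80 | 0.89 | 0.95 | 0.98 | 4 |
| 0.5 | 0 | 0.50 | 0.71 | 0.84 | 0.93 | 8 |
| 0.2 | 0 | 0.20 | 0.45 | 0.67 | 0.84 | 17 |

These are worst-case values, and the laws in our construction have highly prognostic covariates. Theorem 2 gives the loss at any particular law. For example, let $(U,T)$ be independent of $(X_0,Z)$, let $h$ be a function of the propensity scores, and let $U$ explain a fraction $\varrho$ of the variance of $Y$. If all censoring before $t$ precedes the earliest possible failure, then
$$V_{\rm eff}=E(A^2)\operatorname{Var}(Y)\,\frac{1-\varrho}{g},\qquad \min_rL_P(r)=L_P(\bar q)=E(A^2)\operatorname{Var}(Y)\,\varrho\Big(\frac1g-1\Big).$$
The best efficiency of a single pseudo-observation is then $(1-\varrho)/(1-g\varrho)$. It equals $2/3$ at $\varrho=g=1/2$.

## 5. Discussion

Within the class studied here, the inefficiency of the jackknife comes from handling censoring with one covariate-free number. No other choice of that number removes it. Additional numbers help if they record the censoring process. To guarantee efficiency $1-\epsilon$, exactly $1+\lceil\log g/\log(1-\epsilon)\rceil$ of them are needed.

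The results have three limitations. First, schemes computed within treatment arms or strata, as in Jin and Fang (2026) or the stratified estimators of Overgaard (2025), are not covered. Neither are covariate-dependent censoring weights. Second, the proof of Theorem 1 uses asymptotic linearity, so it does not cover estimators with mixed normal limits, which a randomly drawn grid could produce. Third, Theorem 4 treats a fixed grid. The optimal grid depends only on $G$, but we have not analyzed its estimation from the same data.

## Appendix: Proofs

### A.1 The representation (2.3)

We use the standard fact that an asymptotically linear estimator is regular if and only if its influence function is a gradient (Tsiatis, 2006, Chapters 3–4).

Let $\psi$ be a gradient. Submodels for $(W,T)$ show that $E(\psi\mid W,T)$ is a gradient for uncensored data. The law of $T$ given $W$ is unrestricted, so this gradient equals $AY+b(W)$ for some $b$. Hence $k=\psi-AR(t)Y-b(W)$ has mean zero given $(W,T)$.

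Let $k_0(u,W)$ be the value of $k$ for a unit censored at $u$. Set $I(u)=\int_0^uk_0\,d(1-G)$ and $H=Gk_0+I$. Then $d(I/G)=(H/G)\,d(-\log G)$. Thus $\int H\,dM/G$ equals $k_0(C,W)$ for a censored unit and $-I(T)/G(T)$ otherwise. The mean-zero condition forces $k$ to take this last value for an uncensored unit. So $k=\int H\,dM/G$.

By (2.2), $\psi=AY+b(W)-\int(AY-H)\,dM/G$. The martingale isometry, conditional on $(W,T)$, gives (2.4). Orthogonality to the censoring scores $\int\rho\,dM$, for bounded $\rho$, is the constraint in (2.3). Conversely, these properties make $\psi$ a gradient.

Finally, (A3) gives $\Pr(T=t\mid W)>0$. So (2.4) implies $H(\cdot,W)\in L^2(\lambda)$ almost surely.

### A.2 Proof of Theorem 1

Let $P_O$ be the common law of $O$. Let $\beta$ be a jointly measurable random function, independent of $O_1,O_2,\dots$. Call $\beta$ *captured* if, for every fixed $n$, the distance from $(\beta(O_i))_{i\le n}$ to the column space of the $n\times(K+1)$ matrix with rows $(1,\hat\theta_i^\top)$ tends to zero in probability as $N\to\infty$. This property involves $P$ only through $P_O$.

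**Lemma 1.** *Let an estimator based on the scheme be asymptotically linear at $P\in\mathcal P$ with influence function $\psi$. Let $W,W'$ be independent draws from the law of $W$, independent of the outcomes. Then $\psi(W,\cdot)-\psi(W',\cdot)$ is captured.*

*Proof.* Set $k_N(w,o)=a_N(w)^\top f_N(o;\mathbb O_N)-\psi(w,o)$. By (2.1) and asymptotic linearity,
$$
\Xi_N=N^{-1/2}\sum_i k_N(W_i,O_i)+N^{1/2}(b_N-\tau)=o_P(1).
$$
By (A2) and (A3), $(W,O)$ has a density $p$ with respect to the product of its margins, and $0<p<\infty$ almost everywhere.

Pair units $2m-1$ and $2m$ for $m\le N/2$. Let $p_m=p(W_{2m-1},O_{2m-1})\,p(W_{2m},O_{2m})$, and let $p_m'$ be the same product with the two outcomes exchanged. Define
$$
d_m=k_N(W_{2m-1},O_{2m-1})+k_N(W_{2m},O_{2m})-k_N(W_{2m-1},O_{2m})-k_N(W_{2m},O_{2m-1}).
$$
Given the data, draw independent Bernoulli variables $I_m$ with means $\omega_m=p_m'/(p_m+p_m')$, and exchange the outcomes in pair $m$ when $I_m=1$. The product $p_m\omega_m$ is invariant under the exchange, so the new sample has the same law as the old one. Its empirical margins are unchanged, and hence so are $k_N$ and $b_N$. Therefore $\Xi_N-N^{-1/2}\sum_mI_md_m=o_P(1)$.

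Repeat this with a conditionally independent copy $(I_m')$ and subtract:
$$N^{-1/2}\sum_m(I_m-I_m')\,d_m=o_P(1).$$
Given the data and $\eta_m=|I_m-I_m'|$, this is a Rademacher sum with variance $\Sigma_N=N^{-1}\sum_m\eta_md_m^2$. Its fourth moment is at most $3\Sigma_N^2$. By the Paley–Zygmund inequality, its square is at least $\Sigma_N/2$ with conditional probability at least $1/12$. Thus $\Sigma_N=o_P(1)$.

The bounded variable $N^{-1}\sum_m\eta_m(d_m^2\wedge1)$ therefore has mean tending to zero. The pairs are exchangeable, so
$$E\{\omega_1(1-\omega_1)(d_1^2\wedge1)\}\to0.$$
The factor $\omega_1(1-\omega_1)$ is positive and does not depend on $N$. Hence $d_1=o_P(1)$.

For fixed $i>2$, exchanging $O_2$ and $O_i$ preserves $k_N$ and changes the law of the sample by a density that does not depend on $N$. So $d_1$ remains $o_P(1)$ when $O_2$ is replaced by $O_i$. It follows that, for every $i\le n$,
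$$
\psi(W_1,O_i)-\psi(W_2,O_i)=c_N+\{a_N(W_1)-a_N(W_2)\}^\top\hat\theta_i+o_P(1),
$$
where $c_N=k_N(W_2,O_1)-k_N(W_1,O_1)$ does not depend on $i$.

The distance from the vector on the left to the column space thus tends to zero. This distance is a function of $(W_1,W_2,O_1,\dots,O_N)$ alone. Replacing $(W_1,W_2)$ by $(W,W')$ changes the law of these variables by the fixed density $1/p_1$, which preserves convergence in probability. ∎

**Lemma 2.** *Let $\beta_1,\dots,\beta_{K+1}$ be captured and jointly independent of the outcomes. Then, with probability one, $1,\beta_1,\dots,\beta_{K+1}$ are linearly dependent modulo $P_O$-null sets.*

*Proof.* Let $B_n$ have rows $(1,\beta_1(O_i),\dots,\beta_{K+1}(O_i))$ for $i\le n$. It is within $o_P(1)$ of a matrix of rank at most $K+1$, and it does not depend on $N$. So almost surely $B_n$ has rank at most $K+1$ for all $n$.

Given the $\beta_m$, the rows are independent and identically distributed. If the functions were linearly independent, the law of a row would have $K+2$ linearly independent support points. The rows would visit every neighborhood of each point, and $B_n$ would eventually have rank $K+2$. ∎

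To prove the theorem, define a linear map on the separable Hilbert space $\mathbb R\times L^2(\lambda)$ by
$$
\Gamma(\alpha,\rho)=\alpha R(t)Y+\int\rho\,dM/G .
$$
If $\Gamma(\alpha,\rho)$ is almost surely constant, then $(\alpha,\rho)=0$. Indeed, its mean given $T$ is $\alpha Y$, which forces $\alpha=0$. Its variance is then $\int\rho^2S\,d\lambda$, and $S\ge\Pr(T=t)>0$ on $(0,t)$.

For each $P\in\mathcal P$ and each RAL estimator based on the scheme, consider the random vector
$$
\zeta=\big(A(W)-A(W'),\ H(\cdot,W)-H(\cdot,W')\big).
$$
By (2.3) and (A3), $\psi(W,\cdot)-\psi(W',\cdot)$ equals $\Gamma(\zeta)$ plus a constant, $P_O$-almost everywhere. Let $\mathcal H$ be the linear span of the supports of all these random vectors.

We claim that $\dim\mathcal H\le K$. Otherwise, choose $K+1$ linearly independent support points and take independent copies of the corresponding random vectors. Linear independence is an open condition, so these copies are linearly independent with positive probability. Their images under $\Gamma$ are then linearly independent modulo constants. This contradicts Lemmas 1 and 2.

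If no RAL estimator is based on the scheme, there is nothing to prove. Otherwise $\mathcal H$ contains a vector $(1,r)$, because $A$ is nonconstant. The space $\mathcal R=\{\rho:(0,\rho)\in\mathcal H\}$ has dimension at most $K-1$. Since $\zeta\in\mathcal H$ almost surely, Fubini's theorem gives a value $w'$ such that
$$H(\cdot,W)-H(\cdot,w')-\{A(W)-A(w')\}\,r\in\mathcal R\quad\text{almost surely}.$$
This is (3.1) with $c=H(\cdot,w')-A(w')r$. ∎

### A.3 Proof of Theorem 2

(a) Here $\mathcal R=\{0\}$, and the constraint in (2.3) gives $c=E_u\{A(Y-r)\}$. Conditioning on $W$,
$$
E_u(AY-H)^2=\operatorname{Var}_u\{A(Y-r)\}=E_u\{A^2(Y-q)^2\}+\operatorname{Var}_u\{A(q-r)\}.
$$
Insert this in (2.4) and use $E(AY+b)^2\ge E(D^2)$.

(b) For bounded $z$, put $\varphi_z=R(t)z(T)+\int E_u\{z(T)\}\,dM/G$. This is linear in $z$, with $\varphi_1=1$ and $E(\varphi_z\mid T)=z(T)$. We use two known consequences of the von Mises expansion (Overgaard et al., 2017; for the martingale form, see Overgaard, 2025, Theorem 1).

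- For the responses $z$ allowed in a jackknife scheme, the $i$th pseudo-observation converges in probability to $\varphi_z(O_i)$.
- For $z=y$ and bounded $A$, the average $N^{-1}\sum_iA_i\hat\theta_i$ is asymptotically linear with influence function $A\varphi_y-\tau+\int E_u\{A(Y-\bar q)\}\,dM/G$.

Let $z_1,\dots,z_K$ be the responses in the scheme. By the first fact, each $\varphi_{z_m}$ is captured. These functions and $1$ are linearly independent, because their means given $T$ are. Lemmas 1 and 2 therefore give $\Gamma(\zeta)=\varphi_z$ almost surely, for some $z$ in the span of $1,z_1,\dots,z_K$.

Write $\zeta=(\alpha,\rho)$. Taking means given $T$ shows that $z(T)=\alpha Y$. Hence $\Gamma(\zeta)=\Gamma(\alpha,\alpha\bar q)$, and $\rho=\alpha\bar q$. So Theorem 1 holds with $r=\bar q$ and $\mathcal R=\{0\}$, and the bound follows as in (a).

For equality, add $\tau+N^{-1}\sum_i(D_i-A_iY_i)$, which depends on the data only through $\mathbb W_N$, to the average in the second fact. The result has the form (2.1). Its influence function is (2.3) with $AY+b=D$ and $H=A\bar q+c$.

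(c) If the scheme is more efficient than the jackknife somewhere, (a) and (b) imply $r\ne\bar q$ in $L^2(\lambda)$. When $T$ and $W$ are independent, $L_P(\bar q)=0$, whereas $L_P(r)=E(A^2)\int(r-\bar q)^2S\,d\lambda>0$. ∎

### A.4 Proof of Theorem 3

Take $(r,\mathcal R)$ from Theorem 1. For a finite measure $\pi$ on $(0,t]$ and $k\in L^2(\lambda)$, define
$$
\sigma(\pi)=\min_{a\in\mathbb R}\int_{(0,t]}(y-a)^2d\pi,\qquad Q(\pi,k)=\int\!\!\int_{(u,t]}\{y(s)-k(u)\}^2\,\pi(ds)\,\lambda(du),
$$
$$
\Phi_0(\pi)=\sigma(\pi)+\inf_{k\in L^2(\lambda)}Q(\pi,k),\qquad \Phi(\pi)=\sigma(\pi)+\inf_{k\in r+\mathcal R}Q(\pi,k).
$$
Both $\Phi_0$ and $\Phi$ are monotone and positively homogeneous in $\pi$.

**Step 1: reduction to strata.** Let $U$ be finitely valued, let $(U,T)$ be independent of $(X_0,Z)$, and suppose (A3) holds. Write $\pi_x=\Pr(U=x,T\in\cdot)$. The weight $A$ is a function of $(X_0,Z)$.

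The law of $T$ given $W$ does not involve $Z$, so $\tau$ stays zero under every perturbation of the law of $W$. Thus $D=A\{Y-E(Y\mid U)\}$, and (2.5) gives
$$V_{\rm eff}=E(A^2)\sum_x\Phi_0(\pi_x).$$

For an RAL estimator based on the scheme, put $k_x=E\{AH(\cdot,W)\mid U=x\}/E(A^2)$. This mean exists in $L^2(\lambda)$ by (2.4), because $\Pr(T=t\mid U)$ is bounded away from zero. By (3.1) and $E(A\mid U)=0$, we have $k_x\in r+\mathcal R$. The Cauchy–Schwarz inequality gives
$$
E\big[\{AY-H(u,W)\}^2\mid U,T\big]\ge E(A^2)\{Y-k_U(u)\}^2 .
$$
Hence $V\ge E(A^2)\sum_x\Phi(\pi_x)$, and
$$
V_{\rm eff}/V\le\sum_x\Phi_0(\pi_x)\Big/\sum_x\Phi(\pi_x).\tag{A.1}
$$
The right side does not involve the contrast. Let $e^*$ be its infimum over all such $U$. It remains to show that $e^*\le g^{1/(K-1)}$, and that $e^*=0$ when $\mathcal R=\{0\}$.

**Step 2: one stratum can dominate.** Write $\delta_s$ for the point mass at $s$. Let $\pi=\delta_t$, or $\pi=\delta_s+\eta\delta_t$ with $0<s<t$ and $\eta>0$. We claim that
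$$
e^*\le\Phi_0(\pi)/\Phi(\pi)\qquad\text{whenever }\Phi(\pi)>0.\tag{A.2}
$$

Let $F$ be the law of $T$. For $0<\gamma<t-s$, form $\pi^\gamma$ by replacing $\delta_s$ with $F$ conditioned on $(s,s+\gamma)$. This is possible by (A4). If $\pi=\delta_t$, set $\pi^\gamma=\pi$. The replacement moves mass to later times and changes $y$ by at most $\gamma$. By the triangle inequality, for every $k$,
$$Q(\pi^\gamma,k)^{1/2}\ge Q(\pi,k)^{1/2}-\gamma\,\lambda(0,t)^{1/2}.$$
Also $\sigma(\pi^\gamma)\to\sigma(\pi)$, and $Q(\pi^\gamma,k)\to Q(\pi,k)$ for bounded $k$. The minimizer defining $\Phi_0(\pi)$ is bounded. Consequently, as $\gamma\downarrow0$,
$$\liminf\Phi(\pi^\gamma)\ge\Phi(\pi),\qquad\limsup\Phi_0(\pi^\gamma)\le\Phi_0(\pi).$$

Choose $\kappa>0$ such that $\nu_0=\kappa\pi^\gamma\le F$. Given $\epsilon\in(0,1)$, split $F-\nu_0$ into finitely many nonzero measures $\nu_1,\dots,\nu_n$, on each of which $y$ varies by at most $\epsilon$. Define the law of $(U,T)$ by
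$$\pi_x=(1-\epsilon)\nu_x+\epsilon|\nu_x|F,\qquad x=0,\dots,n,$$
where $|\nu_x|$ is total mass. These measures sum to $F$. The second term ensures (A3).

Monotonicity gives $\sum_x\Phi(\pi_x)\ge(1-\epsilon)\kappa\,\Phi(\pi^\gamma)$. To bound $\Phi_0$ from above, use the predictions that are optimal for $\nu_0$ in stratum $0$. In each other stratum use a constant within $\epsilon$ of $y$ on $\nu_x$. If $\ell$ is the length of the range of $y$, this gives
$$\sum_x\Phi_0(\pi_x)\le\kappa\,\Phi_0(\pi^\gamma)+(\epsilon^2+\epsilon\ell^2)/g .$$
Letting $\epsilon\downarrow0$ and then $\gamma\downarrow0$ proves (A.2).

**Step 3: two-point strata.** We have $\Phi_0(\delta_t)=0$, while $\Phi(\delta_t)$ is the squared distance from the constant $y(t)$ to the closed set $r+\mathcal R$. If this distance is positive, then $e^*=0$ by (A.2). We may therefore assume $r+\mathcal R=y(t)+\mathcal R$.

Take $\pi=\delta_s+\eta\delta_t$ with $G(s)<1$. Put $d=y(t)-y(s)>0$, and write $k=y(t)-d\rho$ with $\rho\in\mathcal R$. Then
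$$
\sigma(\pi)=\frac{d^2\eta}{1+\eta},\qquad \Phi_0(\pi)=\frac{\sigma(\pi)}{G(s)},\qquad Q(\pi,k)=d^2\Big\{\int_0^s(1-\rho)^2d\lambda+\eta\int\rho^2d\lambda\Big\}.
$$
It follows that
$$
\frac{\Phi(\pi)}{\Phi_0(\pi)}\ge G(s)\left[1+\inf_{\rho\in\mathcal R}\Big\{\frac1\eta\int_0^s(1-\rho)^2d\lambda+\int\rho^2d\lambda\Big\}\right].
$$
The infimum increases as $\eta\downarrow0$. If it stays bounded, its minimizers are bounded in the finite-dimensional space $\mathcal R$, and any limit point equals $1$ on $(0,s)$. Here and below, equalities of functions hold $\lambda$-almost everywhere. By (A.2),
$$
\frac1{e^*}\ge G(s)\Big[1+\inf\Big\{\int\rho^2d\lambda:\ \rho\in\mathcal R,\ \rho=1\text{ on }(0,s)\Big\}\Big],\tag{A.3}
$$
with $\inf\emptyset=\infty$. If $\mathcal R=\{0\}$, the set is empty and $e^*=0$. This settles $K=1$ and, by Appendix A.3, all jackknife schemes.

**Step 4: counting dimensions.** Let $K\ge2$ and $\epsilon>0$. By continuity of $G$, choose $0<s_1<\dots<s_K<t$ with $G(s_1)<1$ and
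$$G(s_{l+1})/G(s_l)\le g^{1/(K-1)}+\epsilon\qquad(1\le l<K).$$
Let $\mathcal R_l$ be the subspace of functions in $\mathcal R$ that are constant on $(0,s_l)$. Then $\mathcal R_1\supseteq\dots\supseteq\mathcal R_K$.

If $\mathcal R_K=\{0\}$, then (A.3) at $s_K$ gives $e^*=0$. Otherwise, these $K$ spaces have dimensions in $\{1,\dots,K-1\}$, so $\mathcal R_l=\mathcal R_{l+1}$ for some $l$. Any $\rho\in\mathcal R$ that equals $1$ on $(0,s_l)$ must then equal $1$ on $(0,s_{l+1})$. Applying (A.3) at $s_l$ gives
$$
1/e^*\ge G(s_l)\{1+\lambda(0,s_{l+1})\}=G(s_l)/G(s_{l+1}).
$$
Hence $e^*\le g^{1/(K-1)}+\epsilon$. Since $\epsilon$ is arbitrary, (A.1) proves the theorem. ∎

### A.5 Proof of Theorem 4

**Expansion.** Let $\tilde q(u,W)=q(u_{l-1},W)$ for $u\in[u_{l-1},u_l)$. Let $Y_i^\dagger$ be $\hat Y_i$ computed with the true $G$, and let $Y_i^*$ use the true $q$ as well. By (2.2), $Y^*-Y=-\int(Y-\tilde q)\,dM/G$. In view of (B3), we need to expand the $\hat A$-weighted averages of the three terms in
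$$\hat Y_i-Y_i=(Y_i^*-Y_i)+(Y_i^\dagger-Y_i^*)+(\hat Y_i-Y_i^\dagger).$$

Given all the $W_i$, the first terms are independent and bounded, with mean zero. By (B1), replacing $\hat A_i$ with $A_i$ changes their weighted average by $o_P(N^{-1/2})$.

Within a fold, the second terms are independent with mean zero, given all the $W_i$ and the other folds. The conditional variance of $N^{-1/2}\sum_i\hat A_i(Y_i^\dagger-Y_i^*)$ over that fold is at most a constant times
$$N^{-1}\sum_{i,l}\hat A_i^2\{\hat q_l(W_i)-q(u_l,W_i)\}^2 .$$
This is $o_P(1)$ by (B1) and (B2), so the second terms are negligible.

For the third terms we use the Kaplan–Meier expansion (Andersen, Borgan, Gill and Keiding, 1993, Section IV.3). Since $\Pr(T\wedge C=t)>0$, uniformly in $s\le t$,
$$
\frac{G(s)}{\hat G(s)}-1=\frac1N\sum_{m=1}^N\int_0^s\frac{dM_m}{SG}+o_P(N^{-1/2})=O_P(N^{-1/2}).
$$
Each difference $\hat R_i(u_l)-R_i(u_l)$ is thus $O_P(N^{-1/2})$ uniformly in $i$. So $\hat A$ and $\hat q$ may be replaced by their limits in the third terms. For bounded $k=k(W,T)$, the Hájek projection of the resulting double sum gives
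$$
\frac1N\sum_ik_i\{\hat R_i(u_l)-R_i(u_l)\}=\frac1N\sum_m\int_0^{u_l}E_u(k)\frac{dM_m}{G}+o_P(N^{-1/2}).
$$
Apply this with $k=AY$ and with each $k=Aq(u_{l-1},W)$. The third terms then contribute $\int c\,dM/G$ to the influence function, where $c(u)=E_u\{A(Y-\tilde q)\}$.

The influence function of (3.2) is therefore (2.3) with $AY+b=D$ and $H=A\tilde q+c$, so the estimator is RAL. The same expansion holds for the choices
$$
\hat A_i=A_i,\qquad\hat q_l=q(u_l,\cdot),\qquad\hat b=\tau+N^{-1}\sum_i(D_i-A_iY_i),\tag{A.4}
$$
which satisfy (B1)–(B3) at every $P\in\mathcal P$ and give exactly the form (2.1). Two estimators with the same influence function differ by $o_P(N^{-1/2})$. Hence (3.2) is based on the grid scheme.

**Variance.** The function $v$ in (2.5) is nonincreasing, because it is the minimum of $E[A^2\{Y-k(W)\}^2\mathbf 1(T>u)]$ over functions $k$. Write $v_l=v(u_l)$, with $v_{K-1}=0$, and $x_l=1/G(u_l)$. Let $B=E(D^2)-v_0$. This is nonnegative, since $D$ is the sum of $A\{Y-q(0,W)\}$ and an orthogonal function of $W$.

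For $u\in[u_{l-1},u_l)$, the integrand in (2.4) is $S(u)\operatorname{Var}_u\{A(Y-\tilde q)\}\le v_{l-1}$, while $v(u)\ge v_l$. Summation by parts, with $x_0=1$, gives
$$
V\le B+v_0+\sum_{l=1}^{K-1}v_{l-1}(x_l-x_{l-1})=B+\sum_{l=1}^{K-1}x_l\,(v_{l-1}-v_l),
$$
$$
V_{\rm eff}\ge B+v_0+\sum_{l=1}^{K-1}v_l(x_l-x_{l-1})=B+\sum_{l=1}^{K-1}x_{l-1}(v_{l-1}-v_l).
$$
All terms are nonnegative, so $V_{\rm eff}/V\ge\min_l x_{l-1}/x_l$, as claimed.

On the geometric grid this minimum is $g^{1/(K-1)}$. By (A.4), the grid scheme has at least that efficiency at every $P\in\mathcal P$. Theorem 3 gives the reverse inequality in (3.3), and also the case $K=1$. ∎
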